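# Tight Bounds on the Price of Policy Parametrization for Zero Constraint Violation in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much reward is lost when a constrained Markov decision process (CMDP) with $I$ constraints must be solved with zero violation inside a parametrized policy class. For softmax networks, a last hidden layer of width $2\sqrt I+2$ always gives zero duality gap, while a width below $\lfloor\sqrt I\rfloor$ can fail at any depth. For narrower layers we determine the worst-case gap up to constants. We then consider averages of $K$ policies from a class that approximates every policy entrywise within $\beta$. Bai, Bedi and Aggarwal introduced this assumption and bounded the loss linearly in $\beta$. We prove that, with many constraints, the loss scales as $(\beta/K)^{1/2}$ for log-linear classes and as $\beta+(\beta/K)^{1/3}$ for arbitrary classes. The upper and lower bounds also match in $I$, the discount factor and the Slater constant.

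## 1 Introduction

CMDPs with many states and actions are usually solved over a parametrized class of policies. To obtain zero constraint violation, Bai, Bedi and Aggarwal [1] tighten the constraints by a margin $\kappa$, run a primal-dual natural policy gradient method, and average its $K$ iterates. Their $\epsilon^{-4}$ sample complexity has since been improved to the optimal order $\epsilon^{-2}$ [2, 3].

The error that remains with unlimited samples is less well understood, because strong duality can fail inside the class. The analysis in [1] assumes that every policy can be approximated entrywise within $\beta$ (their $\epsilon_{bias2}$), and charges $\beta/(1-\gamma)^2$ for this. The assumption suits large action spaces. A narrow softmax layer satisfies it with a small $\beta$ even when its error in total variation is a constant. This raises the question: *how much reward must any algorithm give up to achieve zero violation with a given parametrization?*

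We answer it for three families of parametrizations. Our lower bounds hold even if the CMDP is known and computation is free. Our contributions are as follows.

- For softmax networks, the width needed for zero duality gap is $\sqrt I$, up to a factor of two (Theorem 1). It does not depend on the numbers of states and actions. We also find the width needed for every accuracy $\epsilon$ (Corollary 1).
- Under the entrywise assumption, we determine the worst-case loss of $K$ averaged iterates for log-linear classes (Theorem 2) and arbitrary classes (Theorem 3). It follows that the bound between the conservative and original problems in [1, Lemma 7] does not hold as stated. We give a tight replacement.
- The authors of [1] ask whether their two bias parameters are related. For log-linear classes, an entrywise error below a threshold of order $1/|\mathcal A|$ forces the transferred error to vanish, and this order is sharp (Proposition 1).

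| Parametrization | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Total variation error $\tau$ | [4] (dual value) | linear in $\tau$ | none |
| Entrywise error $\beta$ | [1] | $\varphi\beta$ (see Section 6) | none |
| Entrywise error $\beta$ | **Theorem 3** | $H\beta+(H\beta/K)^{1/3}$ | matching |
| Log-linear, entrywise error $\beta$ | **Theorem 2** | $(\beta/K)^{1/2}$ | matching |
| Softmax network of width $m$ | **Theorem 1** | $1/m$ | $1/(Km)$, matching for $K=1$ |

*Table 1: Reward lost under zero violation with many constraints, in units of $H^2/\varphi$. Here $H=1/(1-\gamma)$ and $\varphi$ is the Slater constant. The theorems give the logarithmic factors omitted here.*

## 2 Related Work

**Parametrized Constrained Reinforcement Learning:** The closest results are the upper bounds in [1] and in Paternain et al. [4]. The latter require approximation in total variation. Other analyses [2, 5, 6] use a transferred approximation error $\epsilon_{bias}$. Naskar et al. [7] showed that if this error, bounded scores and Fisher non-degeneracy are imposed at every parameter, then every policy in the class already meets the resulting bound. We therefore study expressivity without those assumptions. Vaswani et al. [3] give tabular sample complexity lower bounds, where there is no approximation error. We know of no earlier matching lower bounds on the approximation error for the classes studied here.

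**Sparse Solutions and Softmax Layers:** A CMDP has an optimal policy with at most $I$ randomizations [8, 9]. We also use the approximate Carathéodory theorem of Reis and Rothvoss [10] and the partial coloring lemma of Lovett and Meka [11]. Klein and Young [12] derive iteration lower bounds from the sparsity of averages of vertices, whereas our iterates may have full support.

The rank restriction of a softmax layer is called the softmax bottleneck [13]. Neighborly polytopes [14] are known to govern the width needed for sparse outputs [15, 16], and Lemma 3(a) is that classical construction. Our proofs also borrow the description of supports of exponential families [17], sign-pattern counting [18, 19], and Kashin-type random sign matrices [20]. The $\sqrt I$ threshold resembles the Barvinok–Pataki rank bound for semidefinite programs [21], although our constraints are not linear in the low-rank matrix.

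## 3 Problem Formulation

We consider a CMDP with finite spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. The reward $r$ takes values in $[0,1]$, and the constraint functions $g^1,\dots,g^I$ take values in $[-1,1]$, with $I\ge1$. Let $H=1/(1-\gamma)$.

A stationary policy $\pi$ has a normalized occupancy measure $x^\pi$ and values $J_f(\pi)=H\langle f,x^\pi\rangle$. The occupancy measures form the polytope

$$\mathcal D=\Big\{x\ge0:\ \sum_a x(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s|s',a')x(s',a')\ \ \forall s\Big\}.$$

The map $\pi\mapsto x^\pi$ is continuous, and the vertices of $\mathcal D$ come from deterministic policies. Each $x\in\mathcal D$ comes from the policy $\pi(a|s)\propto x(s,a)$ [22], which we take to be deterministic at unvisited states.

Let $J^*$ be the maximum of $J_r$ subject to $J_{g^i}\ge0$ for all $i$. We assume the following throughout.

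**Assumption 1 (Slater Condition).** Some policy $\bar\pi$ has $J_{g^i}(\bar\pi)\ge\varphi>0$ for all $i$. Necessarily $\varphi\le H$.

For a policy class $\Pi$, let $X_K(\Pi)$ be the set of convex combinations of at most $K$ measures $x^\pi$ with $\pi\in\Pi$. Define

$$J_{\Pi,K}(\kappa)=\sup\{H\langle r,x\rangle:\ x\in X_K(\Pi),\ H\langle g^i,x\rangle\ge\kappa\ \forall i\},$$

with $\sup\emptyset=0$, and let $\mathrm{Gap}_K(\Pi)=J^*-J_{\Pi,K}(0)$.

**Remark 1.** If the average of $K$ iterates in $\Pi$ has zero violation, then its suboptimality is at least $\mathrm{Gap}_K(\Pi)$, whatever the algorithm. This is the form of guarantee displayed in [1, Theorem 1]. The proof there controls the expectation over the algorithm's randomness. That is a weaker requirement, which corresponds to unbounded $K$ here.

Let $\bar\Pi$ be the closure of $\Pi$. We use three kinds of classes.

- $\Pi$ is **$\beta$-dense** if every policy $\pi$ has some $\pi'\in\bar\Pi$ with $|\pi(a|s)-\pi'(a|s)|\le\beta$ for all $s,a$. This is [1, Assumption 5], read as covering all stationary policies, up to taking the closure.
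- A **log-linear** class is $\pi_\theta(a|s)\propto\exp\langle\theta,\Phi(s,a)\rangle$, with fixed features $\Phi$ and $\theta\in\mathbb R^d$.
- The **width-$m$** class $\Pi_m$ is $\pi(a|s)\propto\exp\langle h(s),o(a)\rangle$, over all maps $h:\mathcal S\to\mathbb R^m$ and $o:\mathcal A\to\mathbb R^m$. It contains every network whose softmax output reads from $m$ hidden units. An output bias counts as one unit.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Our bounds use the functions

$$\psi(n)=\sqrt{\frac{\log(2+I/n)}{n}},\qquad \mathcal G(\delta)=\min\Big\{H,\frac{H^2\delta}{\varphi}\Big\}.$$

For $A\ge1$ we have

$$\psi(n)/A\le\psi(An)\le\psi(n)/\sqrt A.\tag{1}$$

## 4 Proposed Approach

This section reduces the upper bounds to representing sparse policies, and the lower bounds to an $\ell_1$ distance. All proofs are in the Appendix.

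### 4.1 Upper Bounds via Sparse Policies

Call $x'\in\mathcal D$ a *$\delta$-substitute* for $x$ if $\langle f,x'\rangle\ge\langle f,x\rangle-\delta$ for every $f\in\{r,g^1,\dots,g^I\}$. The first lemma is the conservative argument of [1], with a margin that also covers the approximation error.

**Lemma 1.** Suppose every $x\in\mathcal D$ has a $\delta$-substitute in $X_K(\bar\Pi)$. Then $\mathrm{Gap}_K(\Pi)\le2\mathcal G(\delta)$. Moreover, if $0\le\kappa<\varphi-H\delta$, the problem defining $J_{\Pi,K}(\kappa)$ is feasible, and

$$J^*-J_{\Pi,K}(\kappa)\le\frac{H\kappa+2H^2\delta}{\varphi}.$$

We need three kinds of substitutes. The first two are known [8, 9, 10], and the third is adapted to a softmax layer.

**Lemma 2.** Every $x\in\mathcal D$ has each of the following.

(a) A $0$-substitute that is a convex combination of at most $I+1$ vertices and satisfies $\sum_s(k_s-1)_+\le I$, where $k_s$ is the number of actions it uses at $s$.

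(b) For each integer $n\ge1$, a $C\psi(n)$-substitute that is a convex combination of at most $n$ vertices.

(c) For each integer $k\ge64$, a $C\psi(k^2)$-substitute in which at most $k$ states use more than $k$ actions.

The next lemma identifies sparse policies that our classes represent in the limit.

**Lemma 3.** Let $k\ge1$ be an integer.

(a) Give the actions distinct angles $t_a\in[0,2\pi)$. Consider the one-state log-linear class with features $(\cos jt_a,\sin jt_a)_{j=1}^k$. Its closure contains every distribution supported on at most $k$ actions, and it is $1/k$-dense.

(b) If $\pi$ uses more than $k$ actions in at most $t$ states, then $\pi\in\bar\Pi_{t+2k}$.

(c) If $\Pi$ is log-linear and $\beta$-dense with $\beta<1/(2k)$, then $\bar\Pi$ contains every policy that uses at most $k$ actions in each state.

### 4.2 Lower Bounds via Constraints that Detect Approximation Error

A short list of sign vectors can detect a deviation in any direction.

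**Lemma 4.** If $I\ge128N$, there are $\xi_1,\dots,\xi_I\in\{\pm1\}^N$ such that

$$\min_i\langle\xi_i,z\rangle\le-c\min\{1,\psi(N)\}\,\|z\|_1\qquad\forall z\in\mathbb R^N.$$

We use these vectors as constraints. A class that misses a target policy then has to restore feasibility with a safe action that earns no reward.

**Lemma 5.** Let the states be independent and uniform at every step, and suppose $N=|\mathcal S||\mathcal A|\le I/128$. Let $p$ be a policy that never takes some action $a_0$. Suppose $\|x-x^p\|_1\ge\alpha$ for all $x\in X_K(\Pi)$. Then, for every $\gamma$ and $\varphi\in(0,H]$, there are a reward and $I$ constraints satisfying Assumption 1 with

$$\mathrm{Gap}_K(\Pi)\ge c\,\alpha\,\mathcal G(\psi(N)).$$

## 5 Optimality Gap Results

The upper bounds below hold for every CMDP. The quantitative lower bounds hold for every prescribed $\gamma\in(0,1)$ and $\varphi\in(0,H]$. In every hard instance, the class contains a strictly feasible policy.

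### 5.1 Softmax Networks

**Theorem 1.**

(i) If $m\ge2\sqrt I+2$, then $\mathrm{Gap}_1(\Pi_m)=0$. If $1\le m<\lfloor\sqrt I\rfloor$, then some CMDP has $\mathrm{Gap}_1(\Pi_m)>0$.

(ii) For every $m\ge1$, $\mathrm{Gap}_1(\Pi_m)\le C\,\mathcal G(\psi(m^2))$.

(iii) Let $M=Km\log(2K)$. If $I\ge CM^2$, then some CMDP has $\mathrm{Gap}_K(\Pi_m)\ge c\,\mathcal G(\psi(M^2))$.

In particular, for $I\ge Cm^2$ the worst-case gap of a single network is

$$\Theta\left(\min\left\{\frac1{1-\gamma},\ \frac{\sqrt{\log(I/m^2)}}{(1-\gamma)^2\varphi\,m}\right\}\right).$$

**Remark 2.** For $m\ge2$, Lemma 3(b) puts all deterministic policies in $\bar\Pi_m$. The parametrized Lagrangian dual therefore has value $J^*$, so $\mathrm{Gap}_1(\Pi_m)$ is exactly the duality gap. The class is also $1/\lfloor m/2\rfloor$-dense. On the instance in (iii), its total variation error is a constant, so bounds based on total variation do not decrease with $m$.

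### 5.2 Classes with Small Entrywise Error

**Theorem 2.** Let $0<\beta<1/2$.

(i) If $\lceil(I+1)/K\rceil<1/(2\beta)$, then every $\beta$-dense log-linear class has $\mathrm{Gap}_K=0$. For $K=1$ this threshold is exact: at $\beta=1/(2I+2)$ the gap can be positive.

(ii) Every $\beta$-dense log-linear class has $\mathrm{Gap}_K\le C\,\mathcal G(\psi(K/\beta))$. If $I\ge CK/\beta$, some such class on a one-state CMDP has $\mathrm{Gap}_K\ge c\,\mathcal G(\psi(K/\beta))$.

Without the log-linear structure, the square root becomes a cube root.

**Theorem 3.** Let $0<\beta\le1$ and $b=H\beta/K$, and define

$$\Delta=H\beta+\min\Big\{Ib,\ \big(b\log(2+Ib^{2/3})\big)^{1/3}\Big\}.$$

Every $\beta$-dense class satisfies the hypothesis of Lemma 1 with $\delta=C\Delta$, and so has $\mathrm{Gap}_K\le C\,\mathcal G(\Delta)$. For all $I$ and $K$, some $\beta$-dense class on a two-state CMDP has $\mathrm{Gap}_K\ge c\,\mathcal G(\Delta)$.

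Inverting Theorems 1 and 2 gives the resources needed for a prescribed accuracy.

**Corollary 1.** Let $0<\epsilon\le cH$, and define

$$\delta=(1-\gamma)^2\varphi\epsilon,\qquad n^*=\min\{I,\ \delta^{-2}\log(2+I\delta^2)\}.$$

The least width that guarantees $\mathrm{Gap}_1(\Pi_m)\le\epsilon$ is $\Theta(\sqrt{n^*})$. For $0<\beta<1/2$, the least $K$ that guarantees $\mathrm{Gap}_K\le\epsilon$ for all $\beta$-dense log-linear classes is $\Theta(1+\beta n^*)$.

**Remark 3.** The method of [1] averages $K=O(I^2\delta^{-2})$ iterates. Suppose that only the Slater and entrywise assumptions are kept, with $\beta$ constant and $I\ge\delta^{-2}$. Then every algorithm needs $\Omega(\delta^{-2})$ iterates for its realized average to be feasible and $\epsilon$-optimal.

### 5.3 Relationship Between the Two Bias Parameters

In [1, Assumption 4], the Lagrangian advantage of $\pi_\theta$ is fitted to the score $\nabla_\theta\log\pi_\theta$ by least squares under $x^{\pi_\theta}$. The transferred error $\epsilon_{bias}$ is the mean squared residual under the optimal occupancy measure, maximized over parameters and multipliers.

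This error is zero for any class when $r$ and all $g^i$ are constant, so it cannot control $\beta$. In the other direction there is a threshold.

**Proposition 1.** If a log-linear class is $\beta$-dense with $\beta<1/(2|\mathcal A|)$, then it contains every positive policy and $\epsilon_{bias}=0$. For every even $|\mathcal A|\ge4$, there are a $1/|\mathcal A|$-dense log-linear class and a CMDP with $\epsilon_{bias}\ge1/4$.

## 6 Examples

**The conservative problem.** Lemma 7 of [1] states, for a $\beta$-dense class, that

$$J_{\Pi,1}(0)-J_{\Pi,1}(\kappa)\le H^2\beta+H\kappa/\varphi.$$

Take the instance of Theorem 3 with $K=1$, and add its optimal policy $p$ to the class. Then $J_{\Pi,1}(0)=J^*$. All constraint values of $p$ are zero, so $p$ is excluded once $\kappa>0$. The left side is therefore at least $c\,\mathcal G(\Delta)$ for every $\kappa\in(0,\varphi]$.

For small $\kappa$, this contradicts the stated bound in two ways. With one constraint the loss can be of order $H^3\beta/\varphi$, and with many constraints it can scale as $\beta^{1/3}$. Lemma 1 with $\delta=C\Delta$ is a valid replacement. The main theorem of [1] has further assumptions and an $\epsilon_{bias}$ term, and this example does not contradict it.

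**The experiment of [1].** It uses $35$ features with $|\mathcal S|=10$, $|\mathcal A|=5$ and $\gamma=0.8$. Representing all positive policies takes $40$ features, so Proposition 1 gives $\beta\ge1/10$ for any choice of features. The term $H^2\beta$ is then at least half of the value range.

## 7 Conclusion

We determined the worst-case price of zero constraint violation for a single softmax network, and for averages of policies under entrywise approximation. The duality gap of a softmax network closes at width $\Theta(\sqrt I)$.

The main limitation is that the upper bounds concern representation. They allow an arbitrary hidden map and unbounded weights, and they do not show that a gradient method finds the policy. The exact constant in the $\sqrt I$ threshold remains open, as does the tightness of Theorem 1(iii) for large $K$.

## Appendix A. Proofs of the Lemmas

We use three published results.

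- **Approximate Carathéodory** [10, Corollary 5]. Let $Y\subseteq[-1,1]^q$ and $n\le q$. Every point of $\operatorname{conv}Y$ is within $C\sqrt{\log(2q/n)/n}$, in $\ell_\infty$, of an average of $n$ points of $Y$.
- **Partial coloring** [11]. Let $v_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le N/16$. Then some $u\in[-1,1]^N$ has $|\langle v_j,u\rangle|\le c_j\|v_j\|_2$ for all $j$, and at least $N/2$ coordinates equal to $\pm1$. (The tolerance in [11] is sent to zero by compactness.)
- **Sign patterns** [18]. A list of $q$ real polynomials of degree at most $D$ in $v\le q$ variables takes at most $(4\mathrm eDq/v)^v$ sign patterns in $\{\pm1\}^q$.

We also use an elementary estimate. If $z\ge0$, $\ell=\log(2+z)$ and $0\le a\le1$, then

$$\ell/2\le\log(2+z/\ell^a)\le2\ell.\tag{2}$$

It follows from $1/2\le\ell^a\le\sqrt{2+z}$.

### A.1 Proof of Lemma 1

Let $x^*$ be optimal and choose $(\kappa+H\delta)/\varphi<t\le1$. Let $x'\in X_K(\bar\Pi)$ be a $\delta$-substitute for $(1-t)x^*+tx^{\bar\pi}$. Then

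$$H\langle g^i,x'\rangle\ge t\varphi-H\delta>\kappa,\qquad H\langle r,x'\rangle\ge J^*-tH-H\delta.$$

By continuity, $x'$ is a limit of points of $X_K(\Pi)$ that satisfy the tightened constraints. Letting $t$ decrease to its lower limit and using $\varphi\le H$ proves the second claim.

The first claim is the case $\kappa=0$ when $H\delta<\varphi$. Otherwise $\mathcal G(\delta)=H$ and it is trivial. ∎

### A.2 Proof of Lemma 2

**(a)** Let $x'$ be a vertex maximizing $\langle r,\cdot\rangle$ over the polytope $\{z\in\mathcal D:\langle g^i,z\rangle\ge\langle g^i,x\rangle\ \forall i\}$. It is a $0$-substitute.

The smallest face of $\mathcal D$ containing $x'$ has dimension at most $I$. Otherwise $x'$ could be moved both ways within that face while keeping all constraint values fixed. Carathéodory's theorem now gives the $I+1$ vertices.

Let $V$ be the set of states visited by $x'$. No pair in the support of $x'$ leads outside $V$, so only the $|V|$ flow equations at $V$ restrict perturbations on this support. The face thus has dimension at least $\sum_{s\in V}k_s-|V|$, which proves the remaining claim.

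**(b)** For $n>I$, use (a). For $n\le I$, apply approximate Carathéodory to the images of the vertices under $z\mapsto(\langle r,z\rangle,\langle g^1,z\rangle,\dots,\langle g^I,z\rangle)$.

**(c)** Let $B$ be the set of states where $x$ uses more than $k$ actions. Let $E$ be the set of pairs used at those states, and $N=|E|$. If $|B|\le k$, we are done. Otherwise $N>k^2$ and $|B|\le N/64$. We construct a $C\psi(N)$-substitute for which $N$ drops by at least a quarter.

Run the policy of $x$. Label time $t$ by the most recent pair of $E$ visited at or before $t$, if there is one. For $e\in E$, define

$$x^e(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\big[(s_t,a_t)=(s,a),\ \text{time $t$ has label }e\big].$$

Then $x^e\ge0$ and $\sum_ex^e\le x$. For $e'\in E$ we have $x^e(e')=x(e)\mathbf 1[e=e']$. A visit to $s\notin B$ neither creates nor changes a label, so

$$\sum_ax^e(s,a)=\gamma\sum_{s',a'}P(s|s',a')x^e(s',a')\qquad(s\notin B).$$

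For $u\in[-1,1]^E$, let $x_u=x+\sum_eu_ex^e$. This vector is nonnegative, its support lies in that of $x$, and it satisfies the flow equations outside $B$. It therefore lies in $\mathcal D$ once $u$ satisfies $|B|$ homogeneous linear equations.

We also require $u_e=0$ whenever $\|x^e\|_1>64/N$. Since $\sum_e\|x^e\|_1\le1$, this adds at most $N/64$ equations. For each $f\in\{r,g^1,\dots,g^I\}$, let $v_f$ have entries $\langle f,x^e\rangle$ on the other coordinates and zero on these. Then $\|v_f\|_2^2\le64/N$.

Apply partial coloring with $c_j=0$ for the equations, of which there are at most $N/32$, and with $c_j=4\sqrt{\log(2+64I/N)}$ for the $I+1$ vectors $v_f$. Each group contributes at most $N/32$ to the required sum. We obtain $x_u\in\mathcal D$ with $|\langle f,x_u-x\rangle|\le C\psi(N)$ for all $f$.

After replacing $u$ by $-u$ if necessary, at least $N/4$ coordinates equal $-1$. Those pairs leave the support, because $x_u(e)=(1+u_e)x(e)$.

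Repeat until $|B|\le k$. The values of $N$ at which a step is taken decrease geometrically and exceed $k^2$. By (1), the total error is at most $C\psi(k^2)\sum_{j\ge0}(3/4)^{j/2}$. ∎

### A.3 Proof of Lemma 3

**(a)** Up to constants, the available logits are the trigonometric polynomials of degree at most $k$. Let $p$ have support $T$ with $|T|\le k$. Choose such a polynomial $w$ that interpolates $\log p$ on $T$, and let

$$q(t)=\prod_{a\in T}\big(1-\cos(t-t_a)\big).$$

The polynomial $q$ has degree at most $k$, vanishes on $T$, and is positive at the other actions. The softmax of $w-Lq$ thus tends to $p$ as $L\to\infty$.

For density, round the partial sums of any distribution down to multiples of $1/k$. This changes each entry by at most $1/k$ and leaves at most $k$ nonzero entries.

**(b)** Use $2k$ coordinates of $o(a)$ for the features in (a). They represent every state with at most $k$ actions, with $h$ set to zero in the other coordinates. Give each remaining state $s$ its own coordinate. Let $h(s)$ be the corresponding unit vector, and put $\log(\pi(a|s)+1/L)$ in that coordinate of $o(a)$. Let $L\to\infty$.

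**(c)** Let $W\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ be spanned by the features and the state indicators. Let $T$ be the support of the target policy $p$. We claim that no nonzero $y\perp W$ is nonnegative outside $T$.

Suppose such a $y$ exists. It sums to zero in each state, and each set $N_s=\{a:y(s,a)<0\}$ has at most $k$ elements. Consider a policy that is uniform on $N_s$ whenever $N_s\ne\emptyset$. By density, some $\pi\in\Pi$ has, in all those states, probabilities above $1/(2k)$ on $N_s$ and below $1/(2k)$ off $N_s$. Hence

$$\sum_{s,a}y(s,a)\log\big(2k\,\pi(a|s)\big)<0.$$

But $\log(2k\pi)\in W$, which contradicts $y\perp W$.

The claim says that the polyhedral cone $W+\{v\ge0:v|_T=0\}$ has dual cone $\{0\}$. It is therefore the whole space. So, for every $L$, some $w\in W$ equals $\log p$ on $T$ and is at most $-L$ elsewhere. The corresponding policies tend to $p$. ∎

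### A.4 Proof of Lemma 4

Let $L=\min\{N,\lfloor\log_2(I/(64N))\rfloor\}\ge1$, $n=\lceil N/L\rceil$ and $q=64n$. Draw independent uniform vectors $y_1,\dots,y_q\in\{\pm1\}^n$.

Khintchine's inequality gives $\mathbb E|\langle y_1,w\rangle|\ge\|w\|_2/\sqrt3$. Symmetrization and contraction give

$$\mathbb E\sup_{\|w\|_2=1}\Big(\mathbb E|\langle y_1,w\rangle|-\frac1q\sum_j|\langle y_j,w\rangle|\Big)\le2\sqrt{n/q}=\frac14.$$

We can therefore fix the vectors so that $\frac1q\sum_j|\langle y_j,w\rangle|\ge\|w\|_2/4$ for all $w$.

Pad $z$ with zeros and split it into blocks $z_1,\dots,z_L\in\mathbb R^n$. Take all vectors $(\pm y_j,\dots,\pm y_j)$, truncated to $N$ coordinates. There are $q2^L\le I$ of them, and we repeat one to reach $I$. Then

$$-\min_i\langle\xi_i,z\rangle=\max_j\sum_l|\langle y_j,z_l\rangle|\ge\frac14\sum_l\|z_l\|_2\ge\frac{\|z\|_1}{4\sqrt n}.$$

Finally, $1/\sqrt n\ge\sqrt{L/(2N)}\ge c\min\{1,\psi(N)\}$. ∎

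### A.5 Proof of Lemma 5

Take the $\xi_i$ from Lemma 4. Set $r(s,a)=\mathbf 1[a\ne a_0]$ and

$$g^i(s,a_0)=\varphi/H,\qquad g^i(s,a)=\tfrac12\big(\xi_i(s,a)-\langle\xi_i,x^p\rangle\big)\quad(a\ne a_0).$$

Always taking $a_0$ gives margin $\varphi$. The policy $p$ is feasible and attains $J^*=H$.

Let $x\in X_K(\Pi)$ put mass $t$ on $a_0$, so that it loses $Ht$ in reward. Let $y$ be $x$ with that mass removed. Then

$$\langle g^i,x\rangle=\frac{t\varphi}H+\frac12\langle\xi_i,y-(1-t)x^p\rangle,\qquad\|y-(1-t)x^p\|_1\ge\alpha-2t.$$

If $x$ is feasible, Lemma 4 gives either $t\ge\alpha/4$ or $t\varphi/H\ge c\alpha\min\{1,\psi(N)\}$. Since $\varphi\le H$, both cases give $Ht\ge c\alpha\,\mathcal G(\psi(N))$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Analysis of the Threshold

Take the substitute from Lemma 2(a). Sort the numbers $(k_s-1)_+$ as $v_1\ge v_2\ge\cdots$, padded with zeros. Let $q=\min_{t\ge0}(t+2v_{t+1})$. Then

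$$I\ge\sum_{t=0}^{q-1}v_{t+1}\ge\sum_{t=0}^{q-1}\frac{q-t}2\ge\frac{q^2}4.$$

For the minimizing $t$, at most $t$ states use more than $v_{t+1}+1$ actions. By Lemma 3(b), width $q+2\le2\sqrt I+2$ suffices. Lemma 1 with $\delta=0$ gives zero gap.

For the converse, let $n=\lfloor\sqrt I\rfloor>m$, so $n\ge2$. Use independent uniform states in $[n]$, actions $\{0,\dots,n\}$, and reward $\mathbf 1[a=0]$. Define

$$p(0|s)=\frac{3n-1}{4n},\qquad p(a|s)=\frac{1+\mathbf 1[a=s]}{4n}\quad(a\ge1).$$

For $s,a\in[n]$, impose $\pi(a|s)\ge p(a|s)$ through the constraint function $(s',a')\mapsto\mathbf 1[s'=s](\mathbf 1[a'=a]-p(a|s))$. Repeat constraints to reach $I$. The uniform policy is strictly feasible, and $p$ is the unique optimum.

Consider the matrix $\big(\log\frac{\pi(a|s)}{\pi(0|s)}\big)_{s,a\in[n]}$. It has rank at most $m$ for $\pi\in\Pi_m$. At $p$ it equals $(\log2)\,\mathrm{Id}-\log(3n-1)\,\mathbf 1\mathbf 1^\top$, which is invertible. Hence $p\notin\bar\Pi_m$, and compactness gives a positive gap.

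### B.2 Analysis of the Upper Bound

For $m\ge192$, let $k=\lfloor m/3\rfloor$. Lemmas 2(c) and 3(b) give a $C\psi(k^2)$-substitute whose policy is in $\bar\Pi_m$. Lemma 1 and (1) prove (ii). For $m<192$ we have $\mathcal G(\psi(m^2))\ge cH$, so the claim is trivial.

### B.3 Analysis of the Lower Bound

Let $n=Km\lceil C_1\log(2K)\rceil$ and $\Lambda=5nm\log(14n/m)$. Fix the absolute constant $C_1$ large enough that $n\ge2m$ and $4K\Lambda\le n^2/8$.

Use $n$ independent uniform states, with actions $a_0$ and $(j,\pm)$ for $j\in[n]$. Given $Z\in\{\pm1\}^{n\times n}$, let $p(\cdot|s)$ be uniform on the $n$ actions $(j,Z_{sj})$. Define $\chi(s,(j,\pm))=\pm Z_{sj}$ and $\chi(s,a_0)=0$. Then $\langle\chi,x^p\rangle=1$.

We first count the level sets $L=\{(s,a):x^\pi(s,a)>\tau\}$ over all $\pi\in\Pi_m$ and $\tau>0$. Each has the form $\{\langle h(s),o(a)\rangle-b_s>0\}$ for some numbers $b_s$. Increasing the $b_s$ slightly removes all ties without changing $L$. This involves at most $3n^2$ quadratic polynomials in at most $5nm$ variables. After padding to these numbers, the sign-pattern bound shows that there are fewer than $\exp(\Lambda)$ level sets.

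Choose $Z$ uniformly. For a fixed $L$, the sum $\langle\chi,\mathbf 1_L\rangle$ consists of at most $|L|$ independent signs, so $\mathbb E\exp\langle\chi,\mathbf 1_L\rangle\le\exp(|L|/2)$. By Markov's inequality and a union bound, some $Z$ satisfies

$$\langle\chi,\mathbf 1_L\rangle\le|L|/2+\Lambda\quad\text{for every level set }L.$$

Fix this $Z$ and integrate over $0<\tau\le1/(4\Lambda)$. For every $\pi\in\Pi_m$,

$$\big\langle\chi,\min\{x^\pi,1/(4\Lambda)\}\big\rangle\le\tfrac12+\tfrac14.$$

The truncation affects at most $4\Lambda$ pairs. So each $x\in X_K(\Pi_m)$ has a set $T$ of at most $4K\Lambda$ pairs with $\langle\chi,x\rangle\le3/4+x(T)$. Also $x^p(T)\le|T|/n^2\le1/8$. Writing $d=\|x-x^p\|_1$, we get

$$1-d\le\langle\chi,x\rangle\le\tfrac34+\tfrac18+d.$$

Thus $d\ge1/16$. Apply Lemma 5 with $N=n(2n+1)\le CM^2$, and use (1). ∎

## Appendix C. Proof of Theorem 2

### C.1 Analysis of the Upper Bounds

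Let $k$ be the largest integer strictly below $1/(2\beta)$. Then $k\ge1$ and $k\ge1/(4\beta)$.

Split a convex combination of at most $Kk$ vertices into $K$ groups of at most $k$ vertices. After normalization, each group of positive weight is an occupancy measure with at most $k$ actions per state. By Lemma 3(c), the combination lies in $X_K(\bar\Pi)$.

Under the condition in (i), we have $Kk\ge I+1$, so Lemmas 2(a) and 1 give zero gap. In general, Lemma 2(b) with $n=Kk$ and Lemma 1 give the upper bound in (ii).

### C.2 Analysis of the Threshold

Let $k=I+1$. Use one state with actions $1,\dots,k,1',\dots,k'$. Let $\Pi$ consist of the positive policies with

$$\prod_j\pi(j)=\prod_j\pi(j').\tag{3}$$

This class is log-linear, with logit space $\{w:\sum_jw_j=\sum_jw_{j'}\}$.

We show that it is $1/(2k)$-dense. By compactness it suffices to approximate a positive policy $p$, and by symmetry we may assume its left product is the larger. Move mass $\tau$ from every $j$ to $j'$.

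If $\min_jp(j)\le1/(2k)$, the left product tends to zero as $\tau\uparrow\min_jp(j)$, while the right product increases. Otherwise, at $\tau=1/(2k)$ the left product is at most $(2k)^{-k}$ by the AM–GM inequality, and the right product is at least $(2k)^{-k}$. In both cases (3) holds at a positive policy with $\tau\le1/(2k)$.

Now set $r(a)=\mathbf 1[a=k]$ and $g^i(a)=\mathbf 1[a=i]-1/(4k)$ for $i\le I$. The uniform policy is strictly feasible. The unique optimum is positive on all unprimed actions and zero on all primed actions, so it violates (3). It therefore lies outside $\bar\Pi$, and compactness gives a positive gap.

### C.3 Analysis of the Lower Bound

Let $k=\lceil1/\beta\rceil$ and $N=4Kk$. Use one state, actions $a\in\mathbb Z_N$ with angles $t_a=2\pi a/N$, and the class of Lemma 3(a). This class is $\beta$-dense. Let $p$ be uniform on the even actions, and let $a_0$ be an odd action.

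Call $a$ a *peak* of $\pi$ if $\pi(a)>\max\{\pi(a-1),\pi(a+1)\}$. If $w$ is the logit polynomial of a policy with $j$ peaks, then $w(t+2\pi/N)-w(t)$ changes sign at least $2j$ times around the circle. This polynomial has degree at most $k$, so $j\le k$.

For $x\in X_K(\Pi)$, let $U$ be the set of even actions that are peaks of none of its components. Then $|U|\ge Kk$, so $p(U)\ge1/2$. Every component satisfies $\pi(a)\le\pi(a-1)+\pi(a+1)$ on $U$. If $\omega$ is the mass of $x$ on odd actions, this gives $x(U)\le2\omega$. Therefore

$$\|x-x^p\|_1\ge\omega+(1/2-2\omega)_+\ge1/4.$$

Apply Lemma 5 with $N\le8K/\beta$, and use (1). ∎

## Appendix D. Proof of Theorem 3

Let $\ell=\log(2+Ib^{2/3})$, $n_0=(\ell/b^2)^{1/3}$ and $\nu=\min\{I,n_0\}$. Then $\Delta=H\beta+b\nu$. By (2),

$$c\,bn_0\le\psi(n_0)\le C\,bn_0.\tag{4}$$

### D.1 Analysis of the Upper Bound

Suppose $\pi$ uses at most $k$ actions per state. Its entrywise approximation $\pi'\in\bar\Pi$ has total variation distance $\sum_a(\pi(a|s)-\pi'(a|s))_+\le k\beta$ from it in each state. Coupling the two trajectories gives

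$$\|x^\pi-x^{\pi'}\|_1\le2(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)k\beta=2Hk\beta.$$

Split a convex combination of $n$ vertices into $K$ groups of at most $\lceil n/K\rceil$, and approximate each group. This gives a $(2H\beta+2bn)$-substitute in $X_K(\bar\Pi)$.

If $\nu=I$, start from Lemma 2(a), with $n=I+1$. Otherwise start from Lemma 2(b), with $n=\lceil n_0\rceil$, and use (4). In both cases the total error is at most $C\Delta$.

### D.2 Analysis of the Lower Bound

Let $n=1$ if $\nu<128$, and $n=\lfloor\nu/128\rfloor$ otherwise. Take $\xi_i=1$ in the first case. In the second, take $\xi_i\in\{\pm1\}^n$ from Lemma 4.

There is an initial state $0$ and an absorbing state. The actions are $a_0$, and $j$ and $j'$ for $j\in[n]$. At state $0$, primed actions lead to the absorbing state and the others stay. Let $p$ be uniform on $[n]$. The reward is $1$ on the pairs $(0,j)$ and zero elsewhere. Set

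$$g^i(0,a_0)=\varphi/H,\qquad g^i(0,j)=\tfrac12\big(\xi_i(j)-\langle\xi_i,p\rangle\big),$$

and $g^i=-1$ on all other pairs. Always taking $a_0$ gives margin $\varphi$. The policy $p$ has all constraint values zero and attains $J^*=H$. Define

$$\Pi=\big\{\pi:\ \pi(j'|0)\ge\min\{\pi(j|0),\beta\}\ \ \forall j\in[n]\big\}.$$

This class is $\beta$-dense: given any policy $\pi$, move mass $\min\{\pi(j|0)/2,\beta\}$ from each $j$ to $j'$.

Let $x\in X_K(\Pi)$ be feasible. Write $t=x(0,a_0)$, $y_j=x(0,j)$, $v=\sum_jy_j$ and $q=1-t-v$. The reward loss is $H(1-v)\ge Ht$. If $v<1/2$, the claim holds, so assume $v\ge1/2$. We have

$$\langle g^i,x\rangle=t\varphi/H-q+\tfrac12\langle\xi_i,y-vp\rangle.$$

Feasibility therefore gives

$$t\varphi/H\ge q+c\min\{1,\psi(n)\}\,\|y-vp\|_1,\tag{5}$$

where the last term is zero if $n=1$.

Let $\pi_k$ be a component of $x$, with corresponding quantities $y^k$, $v_k$ and $q_k$. Let $d_k$ be its occupancy of state $0$. The flow equation at the absorbing state gives

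$$q_k=Hd_k\sum_j\pi_k(j'|0)\ge Hd_k\sum_j\min\{\pi_k(j|0),\beta\}.\tag{6}$$

Each minimum is at least $\beta\pi_k(j|0)$, so $q_k\ge H\beta v_k$. Averaging and using (5), we get $t\varphi/H\ge H\beta/2$. This finishes the case $\nu<128$, where $\Delta\le129H\beta$.

Now let $\nu\ge128$, and put $T_k=\{j:\pi_k(j|0)\ge\beta\}$. Let $T$ be the union of those $T_k$ with $|T_k|\le n/(2K)$, and let $U=[n]\setminus T$. Then $|U|\ge n/2$. There are two kinds of components.

- If $|T_k|\le n/(2K)$, then $\pi_k(j|0)<\beta$ on $U$, and (6) gives $q_k\ge y^k(U)$.
- Otherwise, (6) gives $q_k\ge d_k\,bn/2\ge y^k(U)\,bn/2$.

Averaging over the components, and using $v\,p(U)\ge1/4$, we obtain

$$q\ge\min\{1,bn/2\}\,y(U),\qquad\|y-vp\|_1\ge\tfrac14-y(U).$$

Whether or not $y(U)\ge1/8$, inequality (5) now yields $t\varphi/H\ge c\min\{1,bn,\psi(n)\}$. We have $bn\ge b\nu/256$, and $\psi(n)\ge\psi(n_0)\ge c\,b\nu$ by (4). Together with $t\varphi/H\ge H\beta/2$, this gives $t\varphi/H\ge c\min\{1,\Delta\}$. Since $\varphi\le H$, the loss is at least $c\,\mathcal G(\Delta)$. ∎

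## Appendix E. Proofs of Corollary 1 and Proposition 1

### E.1 Proof of Corollary 1

Let $n_1=\delta^{-2}\log(2+I\delta^2)$. By (2), $c\delta\le\psi(n_1)\le C\delta$. Write $n=m^2$ for networks and $n=K/\beta$ for log-linear classes. Let $A$ be a large absolute constant.

Suppose $n\ge An^*$. If $n^*=I$, the gap is zero by part (i) of Theorem 1 or 2. Otherwise (1) and the upper bounds give a gap of at most $C\epsilon/\sqrt A\le\epsilon$.

Suppose $n\le n^*/A$. Then $I\ge An$, so the lower bounds apply. By (1), some instance has a gap of at least $c\min\{H,\sqrt A\,\epsilon\}$. This exceeds $\epsilon$ when $A$ is large and $\epsilon/H$ is small enough. ∎

### E.2 Proof of Proposition 1

Apply the argument of Appendix A.3(c) with $k=|\mathcal A|$ and $T=\mathcal S\times\mathcal A$. It shows that $W$ is the whole space, so the class contains every positive policy. The scores then span all functions that have mean zero under $\pi_\theta$ in each state, including every advantage function. The least-squares residual thus vanishes on the support of $x^{\pi_\theta}$. Since $\pi_\theta$ is positive, this support contains that of every occupancy measure, and $\epsilon_{bias}=0$.

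For the second claim, use the class (3) with $2k=|\mathcal A|$. Give reward $1$ to the unprimed actions and $0$ to the primed actions, and set $g^i\equiv1$. At the uniform policy, the Lagrangian advantage is $1/2$ on unprimed actions and $-1/2$ on primed actions. This is orthogonal to every score. The fit is therefore zero, and the squared residual is $1/4$ at every action. ∎
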